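# Exact Excess-Distortion Asymptotics of the Likelihood Encoder with a Random Codebook

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood encoder of Song, Cuff and Poor is analyzed for memoryless sources on finite alphabets, with the codebook drawn i.i.d. from the output distribution of the test channel. Their upper bound on the excess distortion probability is replaced by upper and lower bounds that hold uniformly over test channels. These give the exact exponent of every strictly positive test channel, and of the optimized scheme at almost every rate and distortion. Their question of whether the scheme attains Marton's exponent is then answered. For a Bernoulli($p$) source with Hamming distortion $0<D<p<1/2$, at rates where Marton's exponent is positive and finite, it is attained if and only if $R\le h(p+D-2pD)-h(D)$. For sources with at least three distinct letter probabilities and small Hamming distortion, it is attained at no such rate. At a fixed excess distortion probability, under a full-support and rank condition and with positive dispersion, the scheme attains the optimal dispersion. The next term is $c^*n^{1/3}+o(n^{1/3})$, with an explicit constant $c^*$ that is positive for the Hamming sources above.

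## I. Introduction

The limits of lossy compression of a finite memoryless source are known with great precision. Marton [2] found the best exponent of the excess distortion probability at a fixed rate. When this probability is fixed instead, Ingber and Kochman [3] and Kostina and Verdú [4] found the $\sqrt n$ term in the logarithm of the smallest codebook size. Tan [5] recently showed that the next term is $\frac12\log n+O(1)$.

Much less is known about the likelihood encoder. This scheme is specified by one test channel, which determines both the distribution of the codewords and the probabilities with which the encoder selects them. Song, Cuff and Poor [1, Theorem 1] bounded its excess distortion probability using the soft-covering lemma [6]. Their exponent is the smaller of a Chernoff exponent and a soft-covering exponent, and it requires a rate above the mutual information of the test channel. They noted that it falls short of Marton's exponent, and left open whether the encoder or the analysis is responsible.

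In this work we find the exact exponent and show that both explanations occur. For a biased binary source with Hamming distortion, the encoder is optimal up to an explicit rate and strictly suboptimal beyond it, within the range where Marton's exponent is positive and finite. For regular sources (Definition 1) with positive dispersion, we also determine, to within $o(n^{1/3})$, the logarithm of the codebook size needed at a fixed excess distortion probability. In the binary case, the test channels that attain Marton's exponent or this codebook size have mutual information *above* the rate, where the soft-covering lemma does not apply.

Several earlier results are close to ours. Yagli and Cuff [7] found the exact soft-covering exponent, which sharpens one of the two terms in [1] but keeps the rate restriction. Liu, Cuff and Verdú [8] used a likelihood encoder to recover the optimal success exponent at rates below the rate-distortion function. Tridenski and Zamir [9] found the exponents of i.i.d. codebooks under minimum-distortion encoding. Exact exponents for the likelihood *decoder* in channel coding are given in [10] and [11].

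We borrow the function $\alpha$ and the type enumeration behind Lemma 2 from Merhav [11], adding uniformity over test channels. The two regimes of $\alpha$ are the two phases of the random energy model [12]. Lemma 4 is in the spirit of the favorite-type theorem of Zamir and Rose [13].

As in the optimization problem posed in [1], all probabilities are averaged over the codebook prescribed by the test channel. Our converses allow the test channel to depend on the blocklength. They do not apply to codebooks designed separately from it.

Section II contains the definitions and basic lemmas. Section III gives the exact exponent, and Section IV compares it with Marton's. Section V treats a fixed excess distortion probability. Section VI relates the results to soft covering, and Section VII concludes.

## II. Preliminaries

### A. Notation

The alphabets $\mathcal X,\mathcal Y$ are finite and the source distribution $P$ is strictly positive. The distortion $d:\mathcal X\times\mathcal Y\to[0,\infty)$ is extended to sequences by averaging. Logarithms are natural, $h$ is the binary entropy, and $[t]^+=\max\{t,0\}$.

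For a distribution $Q$ and a channel $V$, the joint and output distributions are $Q\times V$ and $QV$. Relative entropy is $\mathrm{KL}(\cdot\|\cdot)$, with conditional version $\mathrm{KL}(\cdot\|\cdot|Q)$. A joint distribution $J$ has first marginal $J_X$ and mean distortion $d(J)$. The rate-distortion function of $Q$ is $R(Q,D)$, and $R(D)=R(P,D)$.

Put $K=|\mathcal X||\mathcal Y|$ and $N=(n+1)^K$. We use the standard bounds of the method of types [14]. We also use the Berry–Esseen theorem: a sum of $n$ independent, uniformly bounded variables whose variance is of order $n$ has a distribution function within $O(n^{-1/2})$ of the Gaussian one with the same mean and variance.

### B. The Likelihood Encoder

Let $U(y|x)$ be a test channel. Set $q=PU$, discard letters with $q(y)=0$, and define
$$L(x,y)=\frac{U(y|x)}{q(y)},\qquad L(x^n,y^n)=\prod_{t=1}^nL(x_t,y_t).$$
The codebook consists of $M$ independent sequences $Y^n(m)\sim q^n$. The encoder chooses $m$ with probability proportional to $L(x^n,Y^n(m))$, and the decoder outputs that codeword, denoted $Y^n$. By Bayes' rule, this is the encoder of [1].

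If all likelihoods vanish, the encoder fails, and we count this as excess distortion. The bound of [1] holds under this convention, because failure has probability zero under the idealized distribution used there. Let $p_n(U,M)$ be the probability that the encoder fails or $d(X^n,Y^n)>D$.

### C. The Sum of the Likelihoods

Let $\mathcal J$ be the set of joint distributions that vanish wherever $U$ does. For $J\in\mathcal J$, define
$$r(J)=\mathrm{KL}(J\|J_X\times q),\qquad i(J)=\sum_{x,y}J(x,y)\log L(x,y),$$
and let
$$\alpha(Q,R)=\max\{i(J)+R-r(J):\ J\in\mathcal J,\ J_X=Q,\ r(J)\le R\},\tag{1}$$
with $\max\emptyset=-\infty$. This function is nondecreasing in $R$.

Suppose that $U$ is strictly positive and $R>0$. For $u\ge0$, set
$$z_u(x)=\sum_yq(y)L(x,y)^u,\qquad T_u(y|x)=\frac{q(y)L(x,y)^u}{z_u(x)},$$
$$\Lambda_Q(u)=\sum_xQ(x)\log z_u(x),\qquad \rho_Q(u)=\mathrm{KL}(T_u\|q|Q).$$
We have $\rho_Q(0)=0$ and $\rho_Q'(u)=u\Lambda_Q''(u)\ge0$. Let $s=s(Q,R)$ be the largest $u\in(0,1]$ with $\rho_Q(u)\le R$. Then
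$$\alpha(Q,R)=\min_{0<u\le1}\frac{R+\Lambda_Q(u)}u=\frac{R+\Lambda_Q(s)}s.\tag{2}$$
To see this, note that when $J_X=Q$,
$$r(J)-u\,i(J)+\Lambda_Q(u)=\mathrm{KL}(J\|Q\times T_u).\tag{3}$$
Hence every $J$ feasible in (1) satisfies $u(i+R-r)\le ui+R-r\le R+\Lambda_Q(u)$. Equality holds for $u=s$ and $J=Q\times T_s$.

We return to arbitrary $U$. The next lemma controls rounding even when some entries of $U$ are extremely small.

**Lemma 1.** *There is $\gamma=C_0(\log n)/n$, with $C_0$ depending only on $P$ and $d$, such that the following hold for all $U$ and $n\ge2$.*

*(a) For each $J\in\mathcal J$ there is a joint type $J'\in\mathcal J$ with $\|J'_X-J_X\|_{TV}\le K/n$ and*
$$r(J')\le r(J)+\gamma,\qquad i(J')\ge i(J)-\gamma,\qquad d(J')\ge d(J)-\gamma.\tag{4}$$
*If $J_X$ is a type, we can take $J'_X=J_X$.*

*(b) If $\|Q'-Q\|_{TV}\le K/n$, then $\mathrm{KL}(Q'\|P)\le\mathrm{KL}(Q\|P)+\gamma$ and $\alpha(Q',R)\le\alpha(Q,R+2\gamma)$.*

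*Proof.* For each $x$, choose $y_x$ with $U(y_x|x)\ge1/|\mathcal Y|$. Then $q(y_x)\ge P(x)/|\mathcal Y|$ and $L(x,y_x)\ge1/|\mathcal Y|$. Also, $L(x,y)\le1/P(x)$ for every pair.

Suppose that $J'$ arises from $J$ by moving total mass at most $K/n$ onto cells $(x,y_x)$. By these bounds, $i$ decreases by at most $O(1/n)$ and $\sum J(x,y)\log(1/q(y))$ increases by at most $O(1/n)$, uniformly in $U$. Entropies change by $O((\log n)/n)$. This gives (4).

For (a), round every entry down to a multiple of $1/n$. If $J_X$ is a type, put the remainder of row $x$ on $(x,y_x)$. Otherwise put the whole remainder on one such cell.

For (b), move mass in the same manner to change a maximizer for $\alpha(Q',R)$ into a distribution with marginal $Q$, and apply (4). The bound on relative entropy follows from the continuity of entropy and $P>0$. ∎

Fix $\delta=C(\log n)/n$, with $C$ so large that $e^{n(\delta-2\gamma)}\ge16N^2n^2$ for all $n\ge2$.

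**Lemma 2.** *Let $M=e^{nR}\ge2$ and let $x^n$ have type $Q$. If $S$ is the sum of the likelihoods of $M-1$ or $M$ independent codewords, then*
$$\mathbb P\big[S<e^{n\alpha(Q,R-\delta)}\big]\le e^{-n^2},\qquad \mathbb P\big[S\le e^{n\alpha(Q,R+\delta)}\big]\ge\tfrac12.$$

*Proof.* For a joint type $J\in\mathcal J$ with marginal $Q$, a codeword has joint type $J$ with $x^n$ with probability between $e^{-nr(J)}/N$ and $e^{-nr(J)}$. Its likelihood is then $e^{ni(J)}$.

For the first claim, we may assume that $\alpha(Q,R-\delta)$ has a maximizer $J$. Round it to $J'$ by Lemma 1(a). The number of codewords of joint type $J'$ is binomial with mean
$$m\ge e^{n(R-r(J)-\gamma)}/(2N)\ge8n^2.$$
It is at least $m/2$ except with probability at most $e^{-m/8}$. In that case,
$$S\ge e^{n(\delta-2\gamma)}e^{n\alpha(Q,R-\delta)}/(4N)\ge e^{n\alpha(Q,R-\delta)}.$$

For the second claim, use Markov's inequality and a union bound. With probability at least $1/2$, each joint type $J\in\mathcal J$ occurs at most $2Ne^{n(R-r(J))}$ times. Those that occur then satisfy $r(J)\le R+\delta$, so $S\le2N^2e^{-n\delta}e^{n\alpha(Q,R+\delta)}$. ∎

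Given $x^n$, a sequence $y^n$ with $L=L(x^n,y^n)>0$ is selected with probability
$$\pi(y^n)=Mq^n(y^n)\,\mathbb E\Big[\frac L{L+S}\Big],\tag{5}$$
where $S$ has $M-1$ terms. Define $\mu(y^n)$ by restricting this expectation to $\{S\ge e^{n\alpha(Q,R-\delta)}\}$. Then $\pi-\mu$ is nonnegative, with total mass at most $Me^{-n^2}$, and
$$\mu(y^n)\le Mq^n(y^n)\min\{1,\,Le^{-n\alpha(Q,R-\delta)}\}.\tag{6}$$

### D. Regular Distributions

**Definition 1.** Let $|\mathcal Y|\ge2$. A strictly positive distribution $Q$ on $\mathcal X$ is *regular* at $D$ if there are $\lambda>0$ and a strictly positive distribution $q^*$ on $\mathcal Y$ with the following properties. Writing
$$G_\beta(y|x)\propto q^*(y)e^{-\beta d(x,y)},\qquad V^*=G_\lambda,$$
we have $QV^*=q^*$ and $d(Q\times V^*)=D$. In addition, the vectors $e^{-\lambda d(\cdot,y)}$, $y\in\mathcal Y$, are linearly independent.

We let $G_\infty$ stand for any channel supported on pairs $(x,y)$ in which $y$ minimizes $d(x,\cdot)$.

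The two equations in Definition 1 are the usual optimality conditions, so $V^*$ attains $R(Q,D)$. Define the tilted information $j$ of [4] by
$$i^*(x,y):=\log\frac{V^*(y|x)}{q^*(y)}=j(x)-\lambda(d(x,y)-D).\tag{7}$$
The reverse channel is $W^*(x|y)=Q(x)e^{i^*(x,y)}$. The vectors $W^*(\cdot|y)$ are linearly independent, and hence $R(Q,D)=\mathbb E_Q[j(X)]>0$.

For any channel $V$ and distribution $q$ on $\mathcal Y$, let
$$F(V,q)=\mathrm{KL}(V\|q|Q)+\lambda(d(Q\times V)-D)-R(Q,D).$$

**Lemma 3.** *For regular $Q$, we have $F(V,q)\ge\mathrm{KL}(QV\|q)$. All entries of $V-V^*$ and $q-q^*$ are $O(\sqrt{F(V,q)})$.*

*Proof.* By (7), $F$ is the relative entropy between $Q(x)V(y|x)$ and $q(y)W^*(x|y)$. Taking $Y$-marginals gives the first claim. By Pinsker's inequality, the two joint distributions differ by $O(\sqrt F)$. Their $X$-marginals are $q^*W^*$ and $qW^*$, so linear independence gives $q-q^*=O(\sqrt F)$. Consequently $Q\times V-Q\times V^*=O(\sqrt F)$. ∎

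## III. The Exact Exponent

### A. Problem Setup and Result

The problem posed in [1] is to find the rate of decay of
$$p_n^*(R)=\inf_Up_n(U,\lceil e^{nR}\rceil).$$
Define
$$e(J,R)=r(J)-R+[\alpha(J_X,R)-i(J)]^+,$$
which is nonnegative by (1). Let $E(U,R,D)$ be the smaller of
$$\inf_{J\in\mathcal J:\,d(J)>D}\{\mathrm{KL}(J_X\|P)+e(J,R)\}\quad\text{and}\quad\inf_{Q:\,\alpha(Q,R)=-\infty}\mathrm{KL}(Q\|P).\tag{8}$$
The second quantity accounts for encoder failure. It is infinite if $U$ is strictly positive and $R\ge0$. Put $E_{LE}(R,D)=\sup_UE(U,R,D)\in[0,\infty]$.

**Theorem 1.** *There is $C'$, depending only on $P$ and $d$, such that for every $U$, $n\ge2$ and $M=e^{nR}\ge2$,*
$$n^{-C'}e^{-nE(U,R+2\delta,D+\delta)}\le p_n(U,M)\le n^{C'}e^{-nE(U,R-\delta,D)}+2Me^{-n^2}.\tag{9}$$
*Consequently, the following hold for $R>0$.*

*(a) If $U$ is strictly positive, then $-\frac1n\log p_n(U,\lceil e^{nR}\rceil)\to E(U,R,D)$.*

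*(b) At every continuity point of $E_{LE}$, and hence for almost every $(R,D)$, we have $-\frac1n\log p_n^*(R)\to E_{LE}(R,D)$.*

### B. Proof of Theorem 1

**Upper bound.** Given $x^n$ of type $Q$, summing (6) over a joint type gives
$$\mu(\text{joint type }J)\le e^{n\delta-n\,e(J,R-\delta)}.\tag{10}$$
Unless $\alpha(Q,R-\delta)=-\infty$, failure has conditional probability at most $e^{-n^2}$ by Lemma 2. The type $Q$ has probability at most $e^{-n\mathrm{KL}(Q\|P)}$. Summing over types and adding the mass of $\pi-\mu$ proves the upper bound.

**Lower bound.** Take $J\in\mathcal J$ with $d(J)>D+\delta$, and round it to $J'$ by Lemma 1(a). Then $d(J')>D$. By (5) and Lemma 2, the pair $(X^n,Y^n)$ has joint type $J'$ with probability at least
$$\frac1{4N^2}\exp\Big(-n\big\{\mathrm{KL}(J'_X\|P)+r(J')-R+[\alpha(J'_X,R+\delta)-i(J')]^+\big\}\Big).$$
By Lemma 1, the expression in braces is at most $\mathrm{KL}(J_X\|P)+e(J,R+2\delta)+2\delta+3\gamma$.

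Next suppose that $\alpha(Q,R+2\delta)=-\infty$. A type $Q'$ within $K/n$ of $Q$ has $\alpha(Q',R+\delta)=-\infty$. On this type the encoder fails with probability at least $1/2$, by Lemma 2. Thus $p_n\ge e^{-n(\mathrm{KL}(Q\|P)+\gamma)}/(2N)$. This completes (9).

**Limits.** In case (a), $\alpha(Q,\cdot)$ is concave by (2), and $\min\log L\le\alpha(Q,R)\le R$. It is therefore Lipschitz near $R$, uniformly in $Q$. Also, $E$ is right-continuous in $D$ because the constraint in (8) is strict. Hence (9) gives (a).

For (b), take the infimum over $U$ in (9). Each $E(U,R,D)+R$ is nondecreasing in both $R$ and $D$. The same holds for $E_{LE}(R,D)+R$, which is therefore continuous almost everywhere. ∎

## IV. Comparison with Marton's Exponent

### A. Problem Setup and Results

Marton's converse [2], [14, Theorem 9.5] states that no sequence of codes of rate $R$ has an exponent larger than
$$E_M(R,D)=\inf\{\mathrm{KL}(Q\|P):R(Q,D)>R\}.$$
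We say that the likelihood encoder *attains* $E_M$ if $-\frac1n\log p_n^*(R)\to E_M(R,D)$. It *misses* $E_M$ if the limit superior is strictly smaller.

The first result is a general necessary condition.

**Theorem 2.** *Let $Q\ne P$ be regular, with associated $\lambda$, $q^*$ and $G_\beta$, and let $R=R(Q,D)$. Suppose that, along a sequence of blocklengths,*
$$-\tfrac1n\log p_n(U_n,\lceil e^{nR}\rceil)\ge\mathrm{KL}(Q\|P)-o(1).$$
*Then every limit point of $U_n$ along this sequence is a channel $G_\beta$ with*
$$\beta\in[\lambda,\infty],\qquad PG_\beta=q^*.\tag{11}$$

Now consider Hamming distortion on $k$ letters, with $P$ nonuniform and $0<D<(k-1)\min_xP(x)$. Put $\varphi=h(D)+D\log(k-1)$. Marton's exponent is positive and finite in the range
$$H(P)-\varphi<R<\log k-\varphi.\tag{12}$$

**Theorem 3.** *In this Hamming setting, let $R$ satisfy (12).*

*(a) Let $k=2$ and $p=P(1)<1/2$. The likelihood encoder attains $E_M$ if*
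$$R\le h(p+D-2pD)-h(D),\tag{13}$$
*and misses it otherwise.*

*(b) If $P$ takes at least three distinct values, the likelihood encoder misses $E_M$.*

For example, when $p=0.25$ and $D=0.1$, the range (12) is approximately $(0.237,0.368)$ nats, and the threshold is approximately $0.286$.

### B. Proofs of Theorems 2 and 3

#### 1) High-level outline

To attain Marton's exponent, the scheme must encode types near the dominant error type with no rate to spare. This determines the codebook distribution, and it determines the likelihood up to a power. But the codebook distribution must also be the output of the test channel under the true source $P$, which gives (11). In the binary case we solve (11) and show by a concavity argument that the solution is optimal.

#### 2) Proofs

**Lemma 4.** *Let $Q$ be regular. Along a sequence of blocklengths, let $x^n$ have type $Q_n\to Q$, and let $\frac1n\log M_n\to R(Q,D)$. Suppose that the scheme $(U_n,M_n)$ meets the distortion level on $x^n$ with probability bounded away from zero. Then every limit point of $U_n$ is a channel $G_\beta$ satisfying (11).*

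*Proof.* Put $R'_n=\frac1n\log M_n-\delta$. Some joint type $J_n=Q_n\times V_n\in\mathcal J$ with $d(J_n)\le D$ has $\mu$-mass at least a constant times $1/N$. By (10), $e(J_n,R'_n)\to0$.

In particular $r(J_n)\le R(Q,D)+o(1)$, so $F(V_n,PU_n)\to0$. Lemma 3 gives $V_n\to V^*$ and $PU_n\to q^*$. Since $V^*$ is strictly positive, so is $U_n$ for large $n$.

Let $s_n=s(Q_n,R'_n)$. Using $[t]^+\ge s_nt$, together with (2) and (3), we obtain
$$e(J_n,R'_n)\ge\mathrm{KL}(V_n\|T_{s_n}|Q_n).$$
Hence $T_{s_n}\to V^*$. The likelihood $L_n$ of $U_n$ therefore satisfies
$$s_n\log\frac{L_n(x,y)}{L_n(x,y')}\to-\lambda\big(d(x,y)-d(x,y')\big).$$
Pass to a subsequence on which $U_n\to U$ and $s_n\to s_\infty$. If $s_\infty>0$, then $U=G_{\lambda/s_\infty}$. If $s_\infty=0$, then $U(y|x)=0$ unless $y$ minimizes $d(x,\cdot)$. In both cases $PU=q^*$. ∎

*Proof of Theorem 2.* Choose types $Q_n$ within $K/n$ of $(1-t_n)Q+t_nP$, where $t_n\downarrow0$. By convexity,
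$$\mathrm{KL}(Q_n\|P)\le(1-t_n)\mathrm{KL}(Q\|P)+\gamma.$$
The conditional excess distortion probability depends only on the source type. On $Q_n$ it is at most $Np_ne^{n\mathrm{KL}(Q_n\|P)}$, which tends to zero if $t_n$ decreases slowly enough. Lemma 4 now applies. ∎

*Proof of Theorem 3.* Let $W_\beta(x|y)\propto e^{-\beta d(x,y)}$ be the symmetric channel, with $W_\infty$ the identity. Every $Q$ with $\min Q>D/(k-1)$ is regular, with
$$e^\lambda=\frac{(k-1)(1-D)}D,\qquad q^*(x)=\frac{Q(x)-D/(k-1)}{1-kD/(k-1)}.$$
For such $Q$ we have $Q=q^*W_\lambda$ and $R(Q,D)=H(Q)-\varphi$.

**The dominant type.** Let $Q_t\propto P^t$, and choose $t\in(0,1)$ with $H(Q_t)=R+\varphi$. Since $\min Q_t\ge\min P$, the distribution $Q_t$ is regular. We claim that $E_M=\mathrm{KL}(Q_t\|P)$. The inequality $\le$ follows by using $Q_{t'}$ with $t'\uparrow t$.

For the reverse inequality, we use the Schur-concavity of $R(\cdot,D)$, due to Ahlswede [15]. It can be seen from the standard formula
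$$R(Q,D)=\sup_{\beta\ge0}\min_q\Big\{-\beta D-\sum_xQ(x)\log\sum_yq(y)e^{-\beta d(x,y)}\Big\},$$
in which the inner minimum is concave and symmetric in $Q$.

Let $Q$ minimize $\mathrm{KL}(Q\|P)$ over the compact set $\{Q:R(Q,D)\ge R\}$. If $Q(x_0)<\min P$, choose $x_1$ with $Q(x_1)>P(x_1)$. Moving a little mass from $x_1$ to $x_0$ lowers the relative entropy without lowering $R(Q,D)$, a contradiction. Thus $Q$ is regular and $H(Q)\ge H(Q_t)$. The claim now follows from
$$t\,\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|Q_t)+(1-t)H(Q)-\log\sum_xP(x)^t.$$

**Converse.** Suppose that the encoder does not miss $E_M$. Theorem 2, applied to $Q_t$, gives a solution of (11).

If $\beta<\infty$, the reverse channel of $P\times G_\beta$ has the form $f(x)e^{-\beta d(x,y)}$. Its normalization reads $(1-e^{-\beta})f(y)+e^{-\beta}\sum_xf(x)=1$ for every $y$, so $f$ is constant. Hence
$$P=q^*W_\beta,\tag{14}$$
and this also holds when $\beta=\infty$.

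Since $q^*(x)$ is an affine function of $Q_t(x)$, equation (14) makes $P(x)$ an affine function of $P(x)^t$. By strict convexity of $u\mapsto u^{1/t}$, the distribution $P$ then takes at most two values. This proves (b).

For $k=2$, write $\bar p=Q_t(1)\in(p,1/2)$ and $\tau=q^*(1)=(\bar p-D)/(1-2D)$. By (14), $p$ lies between $\tau$ and $1/2$. So $\tau\le p$, which is equivalent to (13).

**Achievability.** First suppose that $\tau<p$. Let
$$D'=\frac{p-\tau}{1-2\tau}\in(0,D),\qquad\beta=\log\frac{1-D'}{D'}.$$
Define the strictly positive test channel $U$ by $P(x)U(y|x)=q^*(y)W_\beta(x|y)$. By Theorem 1(a), it suffices to show that $\mathrm{KL}(J_X\|P)+e(J,R)\ge E_M$ whenever $d(J)>D$. If $J_X(1)\ge\bar p$, this follows from $e\ge0$.

For the remaining case, put
$$\psi(w)=\log\frac{1-\tau+\tau e^{-w}}{\tau+(1-\tau)e^{-w}}.$$
Then $\psi(0)=0$, and $\psi$ is concave on $[0,\infty)$ because
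$$\psi'(w)=\frac{1-2\tau}{\tau^2+(1-\tau)^2+2\tau(1-\tau)\cosh w}.$$
Therefore, for $0<u\le1$,
$$\log\frac{z_u(0)}{z_u(1)}=\psi(u\beta)-u\psi(\beta)\ge0.$$
By (2), $\alpha(Q,R)$ is nonincreasing in $Q(1)$.

Let $J^*(x,y)=q^*(y)W_\lambda(x|y)$. It has marginal $Q_t$ and $r(J^*)=R$. So if $J_X(1)\le\bar p$, then $\alpha(J_X,R)\ge\alpha(Q_t,R)\ge i(J^*)$. Data processing through the event $\{X\ne Y\}$ gives
$$\mathrm{KL}(J\|P\times U)\ge\mathrm{KL}\big(\mathrm{Bern}(D)\|\mathrm{Bern}(D')\big)=\mathrm{KL}(J^*\|P\times U).$$
Since $\mathrm{KL}(J\|P\times U)=\mathrm{KL}(J_X\|P)+r(J)-i(J)$, we conclude that
$$\begin{aligned}\mathrm{KL}(J_X\|P)+e(J,R)&\ge\mathrm{KL}(J\|P\times U)+\alpha(J_X,R)-R\\&\ge\mathrm{KL}(J^*\|P\times U)+i(J^*)-r(J^*)\\&=\mathrm{KL}(Q_t\|P).\end{aligned}$$

If $\tau=p$, use the test channel constructed for a rate $R'<R$. By the monotonicity noted in Section III, its exponent at rate $R$ is at least $E_M(R',D)-(R-R')$. Letting $R'\uparrow R$ completes the proof. ∎

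## V. Fixed Excess Distortion Probability

### A. Problem Setup and Result

In this section $P$ itself is regular, and $\lambda,q^*,V^*,G_\beta,j,F$ refer to $P$. Assume that the dispersion $v=\mathrm{Var}[j(X)]$ is positive. Fix $\varepsilon\in(0,1)$, and put $\xi=\Phi^{-1}(1-\varepsilon)$, where $\Phi$ is the standard Gaussian distribution function. The smallest size of an unrestricted code satisfies [5]
$$\log M^*(n,\varepsilon)=nR(D)+\sqrt{nv}\,\xi+\tfrac12\log n+O(1).$$

Let $M_{LE}(n,\varepsilon)$ be the least $M$ for which $p_n(U,M)\le\varepsilon$ for some $U$. With $(X,Y)\sim P\times V^*$, define
$$f(y)=\mathbb E\big[d(X,Y)-\mathbb E[d(X,Y)|X]\ \big|\ Y=y\big],\qquad\kappa=\lambda^2\,\mathbb E[f(Y)^2].$$
Call $P$ *exceptional* if $PG_\beta=q^*$ for some channel $G_\beta$ with $\beta\in(\lambda,\infty]$.

**Theorem 4.** *If $P$ is regular and $v>0$, then*
$$\log M_{LE}(n,\varepsilon)=nR(D)+\sqrt{nv}\,\xi+c^*n^{1/3}+o(n^{1/3}),$$
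*where $c^*=0$ if $P$ is exceptional, and $c^*=\frac32\kappa^{1/3}$ otherwise.*

*Remark 1.* In the Hamming setting of Section IV, the theorem applies with $c^*>0$. Indeed, $j(x)=-\log P(x)-\varphi$ is nonconstant. By the argument for (14), $PG_\beta=q^*$ implies $q^*W_\beta=q^*W_\lambda$. This forces $\beta=\lambda$, because $q^*$ is nonuniform. Finally, $\mathbb E[d|Y]=D$, the function $\mathbb E[d|X=x]=1-(1-D)q^*(x)/P(x)$ is nonconstant, and $W_\lambda$ is invertible. Hence $\kappa>0$. For the binary source,
$$\kappa=\left(\frac{D(1-D)(1-2p)}{p(1-p)(1-2D)}\log\frac{1-D}D\right)^2(p-D)(1-p-D).$$

### B. Proof of Theorem 4

#### 1) High-level outline

The selected codeword has conditional type close to $T_s$. Write $\theta=1-s$. For test channels near $V^*$, the scheme incurs two losses. The randomness of the encoder costs an approximately exponential number of nats, with mean $1/\theta$. Drawing the codebook from $PT_1$ instead of $PT_s$ costs about $n\kappa\theta^2/2$ nats. For $\kappa>0$, the sum is smallest at $\theta=(\kappa n)^{-1/3}$, where it equals $\frac32(\kappa n)^{1/3}$.

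#### 2) Proof

Consider codebook sizes with
$$\log M=nR=nR(D)+\sqrt{nv}\,\xi+(c+o(1))n^{1/3}.\tag{15}$$
Define
$$B=\log M-\sum_tj(X_t),\qquad Z=\log M-\sum_ti^*(X_t,Y_t).$$
By (7), the selected codeword has distortion above $D$ exactly when $Z>B$.

Put $\omega=n^{-1/6}\Phi'(\xi)/\sqrt v$. For fixed $u$, the Berry–Esseen theorem gives
$$\mathbb P[B<un^{1/3}]=\varepsilon+(u-c+o(1))\,\omega.\tag{16}$$
It also shows that $B$ falls in any given interval of length $n^{1/3}$ with probability $O(\omega)$, uniformly.

Let $\eta=n^{-1/2}\log n$. Call $x^n$ *typical* if its type $Q$ satisfies $\|Q-P\|_{TV}\le\eta$. Atypical sequences have total probability $O(1/n)$. All conditional estimates below are uniform over typical $x^n$.

**The selected codeword.** Call a sequence of strictly positive test channels *admissible* if $q\to q^*$ and $T_{s_0}\to V^*$ for some $s_0=s_0(n)\in(0,1]$.

For such a sequence, $T_{us_0}\propto q^{1-u}T_{s_0}^u$. Hence $u\mapsto\rho_Q(us_0)$ converges, together with its derivative and uniformly on $[1/2,2]$, to $\mathrm{KL}(G_{u\lambda}\|q^*|P)$. The limit equals $R(D)$ at $u=1$. Its derivative is positive, because some row of $d$ is nonconstant. Moreover, $\rho_Q(us_0)$ is linear in $Q$ with bounded coefficients.

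Write $s=s(Q,R)$ and $s'=s(Q,R-\delta)$. It follows that $s/s_0\to1$, $s'/s_0\to1$, and
$$|s-s(P,R)|=O(\eta),\qquad|s/s_0-1|=O\big(\eta+|\rho_P(s_0)-R(D)|\big).\tag{17}$$
Also, $T_s=T_{s_0}+O(|s/s_0-1|)$.

Define
$$\theta=1-s,\qquad\Delta=n\alpha(Q,R)-\log L(x^n,Y^n),\qquad g=\log\frac{T_s}q-i^*,$$
and abbreviate $F=F(T_s,q)$. By (2), $Mq^n=T_s^ne^{s\Delta}$. Therefore
$$Z=s\Delta+\sum_tg(x_t,Y_t).\tag{18}$$

**Lemma 5.** *For an admissible sequence there is a constant $C_1$ such that, with conditional probability $1-O(1/n)$,*
$$-\log n\le s\Delta\le\frac{C_1\log n}\theta,\qquad\Big|\sum_tg(x_t,Y_t)-nF\Big|\le C_1\sqrt{nF}\log n.$$
*The upper bound on $s\Delta$ is void if $\theta=0$.*

*Proof.* It suffices to bound the exceptional events under $\mu$. Let $b=n\delta/s'$, so that $sb=O(\log n)$. By (2), $n\alpha(Q,R)\le n\alpha(Q,R-\delta)+b$. Thus (6) gives
$$\mu\le T_s^n\min\{e^{s\Delta},e^{b-\theta\Delta}\}\le e^{sb}\,T_s^n.\tag{19}$$
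Each of the events $\{s\Delta<-\log n\}$ and $\{\theta\Delta>b+\log n\}$ therefore has $\mu$-mass at most $1/n$.

By Lemma 3, $\|g\|_\infty=O(\sqrt F)$. The mean of $g$ under $P\times T_s$ is $F$. Hence the mean of $\sum_tg$ under $T_s^n(\cdot|x^n)$ is $nF+O(n\eta\sqrt F)$. By Hoeffding's inequality, a deviation larger than $\|g\|_\infty\sqrt n\log n$ has $T_s^n$-probability at most $2e^{-(\log n)^2/2}$. This remains $O(1/n)$ after multiplication by $e^{sb}$. ∎

**Lemma 6.** *If $U_n\to V^*$ and $\theta=O(n^{-1/3})$, then, uniformly for $0\le w\le n^{1/3}\log^2n$,*
$$\mathbb P[\Delta>w\mid x^n]=e^{-\theta w}+O(n^{-1/7}).$$

*Proof.* The sequence is admissible with $s_0=1$. Write $U=U_n$ and $A(w)=U^n(\Delta>w\mid x^n)$. We first show that
$$A(w)=A(0)\,e^{-\theta w}\big(1+O(n^{-1/7})\big)\qquad\text{for }|w|\le n^{1/3}\log^2n.\tag{20}$$
Under $T_s^n$, the variable $\Delta$ is a sum of independent, uniformly bounded terms. Its variance is of order $n$, and its mean is $n(R-\rho_Q(s))/s$.

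If $s=1$, then $T_s=U$ and the mean is nonnegative. Berry–Esseen gives $A(0)\ge1/3$ for large $n$ and $A(w)-A(0)=O(n^{-1/6}\log^2n)$. This proves (20).

If $s<1$, the mean is zero and $U^n\propto T_s^ne^{-\theta\Delta}$. Let $\phi_n$ be the centered Gaussian density with the variance of $\Delta$. The function $u\mapsto e^{-\theta u}\mathbf 1\{u>0\}$ has total variation 2. So Berry–Esseen gives, with a proportionality factor independent of $w$,
$$A(w)\propto e^{-\theta w}\Big[\int_0^\infty e^{-\theta u}\phi_n(w+u)\,du+O(n^{-1/2})\Big].$$
At $w=0$ the integral is at least a constant times $n^{-1/6}$, as is seen by restricting it to $u\le n^{1/3}$. For $u\le\sqrt n\log n$, we have $\phi_n(w+u)/\phi_n(u)=1+O(n^{-1/6}\log^3n)$. Larger $u$ contribute $O(1/n)$. Again (20) follows.

We now compare $\mu$ with $U^n=q^nL$. Put
$$w_0=b+2\log n=O(\log n),\qquad c_0=M\,\mathbb E\big[S^{-1};\,S\ge e^{n\alpha(Q,R-\delta)}\big].$$
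By the definition of $\mu$, we have $\mu\le c_0U^n$ everywhere. On $\{\Delta>w_0\}$, the restriction on $S$ gives $L/S\le n^{-2}$, so $\mu\ge c_0U^n/(1+n^{-2})$ there.

By (19), $\mu(\Delta\le-w_0)\le1/n$ for large $n$. The total mass of $\mu$ is $1-O(1/n)$. Hence
$$c_0A(w_0)\le1+n^{-2},\qquad c_0A(-w_0)\ge1-O(1/n).$$
With (20), these imply $c_0A(0)=1+O(n^{-1/7})$. The lemma follows from (20) and
$$\frac{c_0A(\max\{w,w_0\})}{1+n^{-2}}\le\mu(\Delta>w)\le c_0A(w).\qquad\blacksquare$$

**The codebook mismatch.** Suppose that $U_n\to V^*$. Uniformly for $u\in[s,1]$,
$$\partial_uT_u(y|x)\to-\lambda V^*(y|x)\big(d(x,y)-\mathbb E[d(X,Y)|X=x]\big).$$
Since $q=PT_1$, integration gives $(PT_s)(y)-q(y)=\theta\big(\lambda q^*(y)f(y)+o(1)\big)$. Therefore
$$\mathrm{KL}(PT_s\|q)=(\kappa/2+o(1))\,\theta^2.\tag{21}$$
Also, $F=F(T_s,PT_s)+\mathrm{KL}(PT_s\|q)$ and $F(T_s,PT_s)\le F(T_s,q^*)=\mathrm{KL}(T_s\|V^*|P)$. Hence, for every admissible sequence,
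$$0\le F-\mathrm{KL}(PT_s\|q)\le\mathrm{KL}(T_s\|V^*|P).\tag{22}$$

**Achievability.** Fix $a>0$, and take
$$s_0=1-an^{-1/3},\qquad U_n=G_{\lambda/s_0}.$$
Then $q=q^*+O(n^{-1/3})$. Since $T_{s_0}\propto(q/q^*)^{1-s_0}V^*$, we have $T_{s_0}=V^*+O(n^{-2/3})$. Thus
$$\rho_P(s_0)=R(D)+\mathrm{KL}(q^*\|q)+O(n^{-2/3})=R(D)+O(n^{-2/3}).$$
By (17), $s=s_0+O(\eta)$ and $T_s=V^*+O(\eta)$. Equations (21) and (22) now give $nF=(\kappa a^2/2+o(1))n^{1/3}$.

Fix $\sigma>0$ and put $u_0=\kappa a^2/2+\sigma$. By (18) and Lemmas 5 and 6,
$$\mathbb P\big[Z>(u_0+u)n^{1/3}\mid x^n\big]\le e^{-(a+o(1))u}+O(n^{-1/7})$$
for $0\le u\le\log^2n$. For larger $u$, this probability is $O(1/n)$ by Lemma 5.

Partition the values of $B/n^{1/3}$ at the points $u_0+l\sigma$, $l\ge0$. Each bounded cell has probability $O(\omega)$, so the error terms contribute $O(\omega n^{-1/7}\log^2n)+O(1/n)=o(\omega)$. By (16) and dominated convergence,
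$$\limsup_n\frac{p_n-\varepsilon}\omega\le u_0-c+\sigma\sum_{l\ge0}e^{-al\sigma}.$$
As $\sigma\downarrow0$, the right side tends to $\kappa a^2/2+1/a-c$. Since
$$\inf_{a>0}\Big(\frac{\kappa a^2}2+\frac1a\Big)=\frac32\kappa^{1/3},\tag{23}$$
every $c>\frac32\kappa^{1/3}$ is achievable.

Now let $P$ be exceptional.

- If $\beta<\infty$, take $U_n=G_\beta$ and $s_0=\lambda/\beta$.
- If $\beta=\infty$, take $U_n(y|x)\propto(G_\infty(y|x)+1/n)e^{-nd(x,y)}$ and $s_0=\lambda/n$.

In both cases $q=q^*+O(1/n)$ and $T_{s_0}=V^*+O((\log n)/n)$. By (17) and (22), $F=O(\eta^2)$, while $\theta$ is bounded away from zero. Lemma 5 gives $Z=O(\log^2n)$ with probability $1-O(1/n)$. By (16), every $c>0$ is achievable.

**Converse.** We begin with the converse argument of [4]. For every $y$, we have $\mathbb E_P[e^{i^*(X,y)}]=1$. Markov's inequality and a union bound over the codewords show that a codeword with $Z<-\log n$ exists with probability at most $1/n$. Hence every scheme satisfies
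$$p_n\ge\mathbb P[B<-\log n]-1/n.$$
By Berry–Esseen, $p_n\le\varepsilon$ forces $\log M\ge nR(D)+\sqrt{nv}\,\xi-O(\log n)$. This proves the theorem when $c^*=0$.

Assume now that $P$ is not exceptional and $\kappa>0$. Take any sequence $(U_n,M_n)$ with $p_n\le\varepsilon$ and
$$\log M_n\le nR(D)+\sqrt{nv}\,\xi+O(n^{1/3}).\tag{24}$$
By achievability, this includes sequences with $M_n=M_{LE}(n,\varepsilon)$.

For large $n$, some typical $x^n$ is encoded successfully with probability at least $(1-\varepsilon)/2$. Since $P$ is not exceptional, Lemma 4 gives $U_n\to V^*$. The sequence is therefore admissible with $s_0=1$.

Every subsequence has a further subsequence along which (15) holds for some finite $c$ and
$$n^{1/3}\big(1-s(P,R)\big)\to a\in[0,\infty].$$
By (17), $n^{1/3}\theta\to a$ uniformly over typical sequences. Lemma 5 shows that, with conditional probability $1-O(1/n)$,
$$Z\ge s\Delta+nF-C_1\sqrt{nF}\log n\ge-O(\log^2n).\tag{25}$$
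By (21) and (22), $F\ge(\kappa/2-o(1))\theta^2$.

Let $\mathcal E$ be a standard exponential variable. Put $\zeta=\kappa a^2/2+\mathcal E/a$ if $0<a<\infty$, and $\zeta=\infty$ otherwise. For each fixed $u>0$,
$$\mathbb P[Z>un^{1/3}\mid x^n]\ge\mathbb P[\zeta>u]-o(1).\tag{26}$$
This follows from (25) in each of the three cases.

- If $0<a<\infty$, Lemma 6 shows that $\Delta/n^{1/3}$ converges in distribution to $\mathcal E/a$. Also, $nF\ge(\kappa a^2/2-o(1))n^{1/3}$.
- If $a=0$, Lemma 6 shows that $\Delta/n^{1/3}\to\infty$ in probability.
- If $a=\infty$, then $nF/n^{1/3}\to\infty$, while $s\Delta\ge-\log n$ by Lemma 5.

Fix $\sigma>0$ and an integer $l_0$. Apply (25) on the event $B<-\sigma n^{1/3}$. Apply (26) on the events $(l-1)\sigma\le B/n^{1/3}<l\sigma$ for $1\le l\le l_0$. By (16),
$$0\ge\liminf_n\frac{p_n-\varepsilon}\omega\ge-c-\sigma+\sigma\sum_{l=1}^{l_0}\mathbb P[\zeta>l\sigma].$$
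Letting $l_0\to\infty$ and then $\sigma\downarrow0$ gives $c\ge\mathbb E[\zeta]$. Thus $0<a<\infty$, and $c\ge\frac32\kappa^{1/3}$ by (23). ∎

## VI. Connection with the Soft-Covering Based Proof

The proof in [1] requires the mutual information $I(P,U)$ of the test channel to be below the rate. This restriction is itself a source of loss, in both regimes studied here.

First consider the binary source at a rate satisfying (12) and (13). By Theorem 2 and (14), test channels that reach Marton's exponent converge to the channel whose reverse is binary symmetric, with input $q^*$ and crossover probability $D'=(p-\tau)/(1-2\tau)<D$. With crossover probability $D$, the same input gives mutual information exactly $R$. So the limiting channel has $I(P,U)>R$. Test channels with $I(P,U)\le R$ therefore have an exponent bounded strictly below $E_M$. In particular, Theorem 3(a) strictly improves the exponent of [1, Theorem 1] at all these rates, and inserting a sharper soft-covering exponent in that bound cannot close the gap.

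Next consider Theorem 4 with $c^*>0$. For any sequence satisfying $p_n\le\varepsilon$ and (24), the converse shows that $1-s(P,R)$ is of exact order $n^{-1/3}$. Hence
$$I(P,U_n)-R=\rho_P(1)-\rho_P(s(P,R))$$
is positive and of that order. The codebook is thus smaller than $e^{nI(P,U_n)}$ by a factor $e^{\Theta(n^{2/3})}$.

## VII. Conclusion

We have given matching exponential bounds for the likelihood encoder with its prescribed random codebook on finite alphabets. The encoder does not attain Marton's exponent in general, although for the biased binary Hamming source it does so up to an explicit rate. For regular sources with positive dispersion it attains the optimal $\sqrt n$ term and, outside the exceptional case, needs a further $\frac32(\kappa n)^{1/3}+o(n^{1/3})$ nats. The corresponding questions for the Wyner–Ziv and Berger–Tung schemes of [1] are not treated here.
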